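# Superiority of Multi-Head Attention in In-Context Linear Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cui et al. (2024) on two-head softmax attention in in-context linear regression. With $D$ examples in the prompt, the theorem locates the optimal parameters and gives the exact constant in the $O(1/D)$ prediction loss. The original argument expands the softmax denominators to second order and evaluates the resulting terms one by one. We use one exact identity to replace each head by an average of independent variables, after which the loss is a single Gaussian covariance. All remainders are controlled over the whole stated parameter range, and the optimization is over unrestricted parameters. The proof also shows that every member of the two-head family of Cui et al. beats the best single head with the same output weight $v$.

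## 1 Introduction

In in-context learning (ICL), a transformer predicts the label of a query from examples placed in its prompt. Linear regression has become a standard model for this ability (Garg et al., 2022; Zhang et al., 2024).

In this model, Cui et al. (2024) compare one softmax head with two. Their main result, Theorem 4.2 ("Multi-head Attention is Better"), describes the optimal two-head parameters and computes the loss of a one-parameter family up to $o(1/D)$.

Their proof is a long computation. It starts from a Taylor expansion for a single head, splits the two-head loss into five terms, and splits the cross term into seven more. Most contributions cancel at the end. The remainders are taken for a fixed query, and their integration over the query is not justified. This matters, because the coefficients contain exponential moments that are infinite for some parameters.

We center each head before squaring, so that the cancelling terms never arise. The paper makes three contributions.

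First, we linearize a single head in $L^2$ by an identity that has no random denominator once the query and the task are fixed. (Section 4.2)

Second, we deduce the two-head theorem from one covariance formula. We also rule out minimizers that escape to infinity, a step absent from the original proof. (Section 4.3)

Finally, we observe that the same lines give the loss formulas for noisy responses and prior knowledge. (Section 5)

The proof of the main theorem consists of formula (2) and Appendices A.1 and A.2. It uses no result of Cui et al.

## 2 Other Related Works

The closest work is Cui et al. (2024), later published as Cui et al. (2025). Our numbering and comparisons refer to the former. We know of no independent proof of their theorem.

Chen et al. (2024) and He et al. (2025) study the training of softmax attention on regression prompts. He et al. derive an approximate multi-head loss with an exponential kernel, similar in form to (5) below, under scaling conditions on the parameters. Castin et al. (2025) show that attention over infinitely many Gaussian tokens is linear. Boursier and Boyer (2025) and Bohbot et al. (2025) bound the distance to this limit, but their bounds do not give the constant needed here. Bohbot et al. also study the hardmax limit through Gaussian extremes, which we use in Appendix A.2.

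Our tools come from the theory of ratio estimators. A softmax head is essentially a self-normalized importance sampling estimator, and our linear term is the classical delta-method one (Owen, 2013, Chapter 9). Moment bounds for such estimators appear in Agapiou et al. (2017) and Deligiannidis et al. (2024). Bounding a ratio by the largest response and then applying Hölder's inequality is a known device; see Doukhan and Lang (2009). We adapt these ideas to a random query that also attends to itself, with a weight that need not be square integrable.

## 3 Notations

A prompt consists of examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,D$, and a query token $(x_q,0)$. A head with $(W^K)^\top W^Q=\begin{pmatrix}A&0\\ b^\top&0\end{pmatrix}$ that reads the labels returns
$$
H=\frac{\sum_{i=1}^D y_i\exp(x_i^\top Ax_q+y_ib^\top x_q)}{\exp(x_q^\top Ax_q)+\sum_{i=1}^D\exp(x_i^\top Ax_q+y_ib^\top x_q)} .
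$$
Subscripts $j,k$ label heads. The two-head prediction and its loss are
$$
\widehat y_q=v_1H_1+v_2H_2,\qquad (v_1,v_2)=(vm,-vn),\qquad L=\mathbb E(\widehat y_q-y_q)^2 .
$$
Single-head attention is the case $(m,n)=(1,0)$, with loss $L_{\rm sing}$.

We write $|\cdot|$ for the Euclidean norm and put $\tau=\sqrt{2\log D}$. Limits are taken as $D\to\infty$ with $d$ fixed.

## 4 Superiority of Multi-Head Attention

We state the model, linearize one head, and then combine heads.

### 4.1 Assumptions

Both assumptions are those of Cui et al.

**Assumption 4.1 (Data Generation Model).** The vectors $x_1,\dots,x_D,x_q\sim N(0,I_d)$ and $\theta\sim N(0,I_d/d)$ are independent. The labels are $y_i=\theta^\top x_i$ and $y_q=\theta^\top x_q$.

**Assumption 4.2 (Lazy Training).** The numbers $v\ne0$, $m$ and $n$ are fixed. The loss is minimized over all $A_j$ and $b_j$, which may depend on $D$.

We write $\mathbb E'$ for expectation given $(x_q,\theta)$. We use two textbook facts.

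* **(F1)** *Marcinkiewicz–Zygmund inequality.* For $r\ge2$ and i.i.d. centered $\eta_i$, we have $\mathbb E|D^{-1}\sum_{i\le D}\eta_i|^r\le C_rD^{-r/2}\,\mathbb E|\eta_1|^r$.
* **(F2)** *Gaussian maxima.* For a fixed unit vector $e$, both $\max_i|x_i|/\tau$ and $\max_ie^\top x_i/\tau$ tend to $1$ in probability. They are bounded in $L^s$ for every finite $s$.

### 4.2 Linearization of Single-Head Attention

For a head $(A,b)$, put
$$
u=(A+\theta b^\top)x_q,\qquad \mu=\theta^\top u,\qquad w(x)=e^{u^\top x-|u|^2/2},\qquad w_q=e^{x_q^\top Ax_q-|u|^2/2},
$$
$$
\xi(x)=w(x)(\theta^\top x-\mu),\qquad S=\frac1D\sum_{i=1}^D w(x_i),\qquad Z=\frac1D\sum_{i=1}^D\xi(x_i).
$$
Then
$$
H=\frac{Z+S\mu}{S+w_q/D}.\tag{1}
$$

The function $w$ is the density of $N(u,I_d)$ with respect to $N(0,I_d)$. Hence $\mathbb E'S=1$ and $\mathbb E'Z=0$. For two heads, possibly equal, $w_jw_k$ is $e^{u_j^\top u_k}$ times the corresponding density of $N(u_j+u_k,I_d)$. Under that law $\theta^\top x\sim N(\mu_j+\mu_k,|\theta|^2)$. Abbreviating $\xi_j(x_1)$ to $\xi_j$, we get
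$$
\mathbb E'[\xi_j\xi_k]=e^{u_j^\top u_k}\big(|\theta|^2+\mu_j\mu_k\big).\tag{2}
$$

**Lemma 4.1 (Linearization).** Let $G$ be a fixed event determined by $(x_q,\theta)$, and write $\|X\|_s=(\mathbb E[|X|^s\mathbf 1_G])^{1/s}$. Suppose that, for constants $C$ and $0\le\kappa<1/2$ independent of $D$,
$$
\max\{e^{|u|^2},\,w_q\}\le Ce^{\kappa|x_q|^2}\quad\text{on }G.\tag{3}
$$
Then $\|Z\|_2=O(D^{-1/2})$ and $\|H-\mu-Z\|_2=o(D^{-1/2})$.

The proof is in Appendix A.1. We apply the lemma in two cases.

* **(a)** $A=aI_d$ with a fixed $a^2<1/2$, $b=0$, and $G$ is the whole space. Here (3) holds because $|u|^2=a^2|x_q|^2$ and $\log w_q=\frac12\big(1-(1-a)^2\big)|x_q|^2$.
* **(b)** $(A,b)$ is bounded in $D$, and $G=G_K=\{|x_q|\le K,\ |\theta|\le K\}$. Here (3) holds with $\kappa=0$.

### 4.3 Multi-Head Attention is Better

For $s<v^2/2$, define
$$
F(s)=v^2\Big(\frac{v^2}{v^2-2s}\Big)^{d/2}+s\Big(\frac{v^2}{v^2-2s}\Big)^{d/2+1}.
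$$

**Theorem 4.2 (Multi-head Attention is Better).** Let Assumptions 4.1 and 4.2 hold.

**(i)** Every sequence of parameters with $L=O(1/D)$ satisfies
$$
\|vmA_1-vnA_2-I_d\|_F^2=O(1/D),\qquad |mb_1-nb_2|^2=O(1/D).
$$
If $v^2(|m|+|n|)^2>2$, then $\inf L=O(1/D)$. These bounds then hold for optimal solutions, and for all parameters whose loss is within $O(1/D)$ of the infimum.

**(ii)** Let $m=2$, $n=1$, $b_1=b_2=0$, $A_1=(c/v)I_d$ and $A_2=((2c-1)/v)I_d$, with $0<c<1$. If $v^2>\max\{2c^2,2(2c-1)^2\}$, then
$$
L=\frac{4F(c^2)-4F\big(c(2c-1)\big)+F\big((2c-1)^2\big)}{D}+o(1/D).
$$

Writing out $F$ gives exactly the six terms in the formula of Cui et al. Part (i) differs from their printed statement in two respects.

* The printed statement omits $-I_d$. This is a misprint: the term appears in their expression for the loss, and their example has $vmA_1-vnA_2=I_d$.
* They state no condition on $(v,m,n)$ for this part, but their argument relies on an optimal loss of order $1/D$. Proposition 4.4 shows that our condition is equivalent to that premise. It holds for every $v$ allowed in (ii), since $\max\{c,|2c-1|\}\ge1/3$. We make no claim about the location of minimizers when the premise fails.

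The proof is in Appendix A.2. By Lemma 4.1, the prediction error is, up to a negligible remainder, the sum of the bias $\sum_jv_j\mu_j-y_q$ and the average $\sum_jv_jZ_j$. Part (i) says that the bias must be small. Part (ii) computes the variance of the average.

The next two propositions complement the theorem and are not used to prove it.

**Proposition 4.3.** The limit of $D\inf L_{\rm sing}$ is $F(1)$ if $v^2>2$, and is infinite otherwise. For every $(c,v)$ in Theorem 4.2(ii), the limit of $DL$ is strictly smaller.

Cui et al. assert the improvement for all $0<c<1$, but their second-derivative argument covers only $c$ near $1$. Comparing power series coefficients covers the whole interval.

**Proposition 4.4.** If $v^2(|m|+|n|)^2\le2$, then $D\inf L\to\infty$.

Both proofs are in Appendix A.3.

## 5 Other Scenarios

Suppose that $\theta$ has any fixed Gaussian law (prior knowledge), and that each label carries independent $N(0,\sigma_\epsilon^2)$ noise (noisy response). Take $A_j=a_jI_d$ and $b_j=0$, with $a_j^2<1/2$ and $\sum_jv_ja_j=1$.

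Use the noisy label in $\xi$. This replaces $|\theta|^2$ by $|\theta|^2+\sigma_\epsilon^2$ in (2) and in the dominating function of Appendix A.1. The rest of the argument is unchanged. With $g$ as in (5), it gives
$$
L=\sigma_\epsilon^2+\frac1D\sum_{j,k}v_jv_k\Big[g(a_ja_k)\,\mathbb E|\theta|^2+\sigma_\epsilon^2(1-2a_ja_k)^{-d/2}\Big]+o(1/D).
$$
This contains the two-head loss formulas in Theorems 5.1 and 5.2 of Cui et al.

## 6 Conclusion

The advantage of a second head is a first-order effect. Each head is a linear predictor plus an average of independent errors, and suitably signed heads cancel part of those errors. The loss formula (5) holds for any fixed number of heads. Our proof that good parameters stay bounded uses the fact that there are at most two heads, since with three, two large heads can cancel each other.

## A Proofs

### A.1 Lemma 4.1

*Proof.* Put $\Delta=H-\mu$ and $\rho=w_q/(D+w_q)\in(0,1)$. By (1), $(w_q+DS)\Delta=DZ-w_q\mu$. Dividing by $D+w_q$ and rearranging gives the exact identity
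$$
\Delta-Z=(1-\rho)(1-S)\Delta-\rho(Z+\mu).\tag{4}
$$

By (2) and (3), both $\mathbb E'\xi^2$ and $w_q\mu^2$ are bounded on $G$ by a fixed multiple of $|\theta|^2(1+|x_q|^2)e^{\kappa|x_q|^2}$, which is integrable. In particular, $\|Z\|_2^2=\|\xi\|_2^2/D=O(1/D)$. Since $D\rho\le w_q$,
$$
D\,\mathbb E'\big[\rho^2(Z+\mu)^2\big]=\rho^2\big(\mathbb E'\xi^2+D\mu^2\big)\le\rho\big(\mathbb E'\xi^2+w_q\mu^2\big).
$$
As $\rho\to0$ pointwise on $G$, dominated convergence gives $\|\rho(Z+\mu)\|_2=o(D^{-1/2})$.

Choose $r>2$ with $\kappa r(r-1)<1$, and define $p$ by $1/p+1/r=1/2$. By (3), the integral of $\mathbb E'w(x_1)^r=e^{r(r-1)|u|^2/2}$ over $G$ is bounded. So (F1), applied conditionally, gives $\|1-S\|_r=O(D^{-1/2})$. Hölder's inequality in (4) now yields
$$
\|\Delta-Z\|_2\le O(D^{-1/2})\,\|\Delta\|_p+o(D^{-1/2}).
$$

It remains to show that $\|\Delta\|_p\to0$. Since $|H|\le\max_i|y_i|$, (F2) gives $\|\Delta\|_s=O(\tau)$ for every finite $s$. The last display then gives $\|\Delta\|_2=O(\tau D^{-1/2})$. By Cauchy–Schwarz,
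$$
\|\Delta\|_p^p\le\|\Delta\|_2\,\|\Delta\|_{2p-2}^{p-1}=O(\tau^pD^{-1/2})\to0.\qquad\square
$$

### A.2 Theorem 4.2

*Proof of (ii).* Take any fixed $A_j=a_jI_d$ and $b_j=0$, with $a_j^2<1/2$ and $\sum_jv_ja_j=1$. Then $\sum_jv_j\mu_j=y_q$. By Lemma 4.1 in case (a), $\widehat y_q-y_q$ differs from $\sum_jv_jZ_j$ by $o(D^{-1/2})$ in $L^2$. Hence $DL\to\mathbb E(\sum_jv_j\xi_j)^2$.

With $t=a_ja_k$, formula (2) reads $\mathbb E'[\xi_j\xi_k]=e^{t|x_q|^2}\big(|\theta|^2+t(\theta^\top x_q)^2\big)$. Integrating over $x_q$ and using $\mathbb E|\theta|^2=1$, we obtain
$$
DL\to\sum_{j,k}v_jv_k\,g(a_ja_k),\qquad g(t)=(1-2t)^{-d/2}+t(1-2t)^{-d/2-1}.\tag{5}
$$
Now take $(v_1,v_2)=(2v,-v)$ and $(a_1,a_2)=(c/v,(2c-1)/v)$, and note that $F(s)=v^2g(s/v^2)$. $\square$

*Proof of (i).* If $|v_1|+|v_2|>\sqrt2$, then (5) with $a_j=\operatorname{sign}(v_j)/(|v_1|+|v_2|)$ shows that $\inf L=O(1/D)$. Now take any parameters with $L=O(1/D)$, and discard any head with $v_j=0$.

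**Step 1: bounded parameters satisfy the conclusion.** Put $M=\sum_jv_jA_j-I_d$ and $\beta=\sum_jv_jb_j$. By Lemma 4.1 in case (b), with $G=G_1$,
$$
\big\|\theta^\top Mx_q+|\theta|^2\beta^\top x_q\big\|_2=\Big\|\sum_jv_j\mu_j-y_q\Big\|_2\le\sqrt L+\sum_j|v_j|\,\|H_j-\mu_j\|_2=O(D^{-1/2}).
$$
The polynomial on the left vanishes on $G_1$ only if $M=0$ and $\beta=0$. So the left side is a norm on the finite-dimensional space of pairs $(M,\beta)$. Equivalence of norms gives both bounds.

**Step 2: the parameters are bounded.** Suppose not. Pass to a subsequence along which each head is of one of two kinds, and at least one is of the second:

* *convergent:* $(A,b)\to(\bar A,\bar b)$;
* *divergent:* $R=\|A\|_F+|b|\to\infty$ and $(A,b)/R\to(\bar A,\bar b)\neq0$.

We test the heads on large queries. Fix $(z,\theta)$, condition on $x_q=\tau z$, and put $\bar u=(\bar A+\theta\bar b^\top)z$. Limits of random quantities are in probability.

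*A convergent head is linear.* Suppose $|\bar u|^2<1/2$ and $z^\top\bar Az<1/2$. Then $e^{|u|^2}$ and $w_q$ are $O(D^{1-\delta})$ for some $\delta>0$. Chebyshev's inequality gives $S\to1$ and $Z\to0$. By (1),
$$
H/\tau\to\theta^\top\bar u .
$$

*A divergent head sees only a direction.* Suppose $\bar u\ne0$ and $z^\top\bar Az<|\bar u|$. Let $p_1,\dots,p_D,p_q$ be the softmax weights, and put $X=\sum_{i\le D}p_ix_i/\tau$. The softmax average of the scores equals their log-sum-exp minus the entropy of the weights. It is therefore at least the largest score minus $\log(D+1)$. Dividing by $R\tau^2$ and using (F2), we get
$$
\bar u^\top X+p_q\,z^\top\bar Az\ge|\bar u|-o(1).
$$
Also by (F2), $|X|\le1-p_q+o(1)$. Together these force $p_q\to0$, and then $X\to\bar u/|\bar u|$. Thus
$$
H/\tau=\theta^\top X\to\theta^\top\bar u/|\bar u| .
$$

*Large queries are predicted correctly.* Let $\ell_D(z,\theta)$ be the conditional loss. The density of $x_q/\tau$ is at least $(2\pi)^{-d/2}\tau^d/D$ on the unit ball, so
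$$
\mathbb E_\theta\int_{|z|\le1}\ell_D(z,\theta)\,dz\le(2\pi)^{d/2}\tau^{-d}DL\to0 .
$$
Along a further subsequence, $\ell_D\to0$ almost everywhere on this domain. By Fubini's theorem, almost every pair of a unit vector $z$ and a vector $\theta$ has $\ell_D(tz,\theta)\to0$ for almost every $t\in(0,1)$. Fix such a pair with $\theta^\top z\ne0$, and with $\theta^\top\bar u_j\ne0$ for each divergent head. These requirements exclude only a null set.

For small $t>0$, the conditions for the two limits above hold at $tz$. Hence, for almost every small $t>0$,
$$
\sum_{j\text{ divergent}}v_j\frac{\theta^\top\bar u_j}{|\bar u_j|}+t\sum_{j\text{ convergent}}v_j\,\theta^\top\bar u_j=t\,\theta^\top z .
$$
Comparing coefficients of $t$ shows that some head is convergent. There are at most two heads, so the first sum has exactly one term, which is nonzero. But the constant term must vanish, a contradiction. $\square$

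### A.3 Propositions 4.3 and 4.4

Both proofs use one lower bound. Suppose $L=O(1/D)$ along a subsequence. By Appendix A.2, we may pass to a further subsequence along which the parameters of the heads with $v_j\ne0$ converge, and the limit satisfies $\sum_jv_ju_j=x_q$.

On $G_K$, the bias $\sum_jv_j\mu_j-y_q$ is orthogonal to $\sum_jv_jZ_j$. So Lemma 4.1 gives $\sqrt{DL}\ge\|\sum_jv_j\xi_j\|_2-o(1)$. By (2), this norm is continuous in the parameters. Letting $D\to\infty$ and then $K\to\infty$ gives
$$
\liminf DL\ge\mathbb E\Big(\sum_jv_j\xi_j\Big)^2,\quad\text{evaluated at the limiting parameters.}\tag{6}
$$

*Proof of Proposition 4.3.* For one head, the limit has $u=x_q/v$. If $v^2\le2$, the right side of (6) is infinite, so $D\inf L_{\rm sing}\to\infty$. If $v^2>2$, it equals $F(1)$, and by (5) the choice $(A,b)=(I_d/v,0)$ attains this constant.

It remains to compare the constants when $v^2>2$. The binomial series gives $F(s)=\sum_{l\ge0}f_ls^l$ on $[-1,1]$, with every $f_l>0$. The two-head constant is therefore
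$$
\sum_{l\ge0}f_l\,\gamma_l^2,\qquad\gamma_l=2c^l-(2c-1)^l .
$$
We have $\gamma_0=\gamma_1=1$. Let $l\ge2$. If $c\ge1/2$, then $\gamma_l>0$, and strict convexity of $s^l$ on $[0,1]$ gives $\gamma_l<1$. If $c<1/2$, then $|\gamma_l|<2c+(1-2c)=1$. So the sum is less than $\sum_lf_l=F(1)$. $\square$

*Proof of Proposition 4.4.* It suffices to show that the right side of (6) is infinite when $|v_1|+|v_2|\le\sqrt2$. If $v_1v_2=0$ or the limiting heads coincide, this is the single-head case just treated.

Otherwise, $\sum_jv_ju_j=x_q$ implies that for each $(x_q,\theta)$ some head $h$ has $|u_h|^2\ge|x_q|^2/2$. The matrix $(e^{u_j^\top u_k})$ is positive semidefinite, so we may drop the terms $\mu_j\mu_k$ from (2). Completing the square in the other head's coefficient then gives
$$
\mathbb E'\Big(\sum_jv_j\xi_j\Big)^2\ge|\theta|^2v_h^2\,e^{|u_h|^2}\big(1-e^{-|u_1-u_2|^2}\big)\ge|\theta|^2\min_jv_j^2\;e^{|x_q|^2/2}\big(1-e^{-|u_1-u_2|^2}\big).
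$$
For almost every $\theta$, the difference $u_1-u_2$ is a nonzero linear function of $x_q$. The Gaussian integral of the right side is therefore infinite. $\square$
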